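# Accelerated coordinate descent when the restart comes late or never

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accelerated coordinate descent method APPROX on smooth strongly convex functions of $n$ variables, when it is never restarted and does not know the strong convexity parameter $\mu$. We prove that it converges linearly, with worst-case rate $1-\Theta(\mu/n^2)$. This is $n$ times slower than coordinate descent without acceleration. A slowdown occurs on every strongly convex quadratic with $n\ge3$, where the rate is governed by the diagonal of the inverse Hessian. On an explicit well-conditioned family, it also occurs with high probability. Halving the step sizes removes the factor $n$.

## 1 Introduction

### 1.1 Motivation

Let $f$ be a smooth function on $\mathbb R^n$ which is $\mu$-strongly convex in the norm weighted by its coordinate Lipschitz constants. If the expected error of an algorithm decays like $\rho^k$, we call $1/(1-\rho)$ its *time constant*. Randomized coordinate descent has time constant at most $n/\mu$, and accelerated versions that know $\mu$ reduce it to $O(n/\sqrt\mu)$ [Nes12, LS13].

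When $\mu$ is unknown, one can run the accelerated method for convex functions, APPROX [FR15], and restart it every $K$ iterations. Fercoq and Qu [FQ18] proved that every period $K\ge n$ gives linear convergence. Their rate beats that of coordinate descent only in a window of periods [FQ18, Figure 1], and it degenerates as $K\to\infty$. We ask whether this degradation is real. *What does it cost to restart too late, or never?*

For the full gradient method, the cost is only the loss of acceleration. Without restart, Nesterov's method and FISTA converge linearly, locally on the Lasso [TBZ16] and globally under strong convexity [LSY23, BCL23]. For steps that are a fixed fraction of $1/L$, the time constant in [BCL23] has the same order as that of gradient descent. For APPROX without restart, the bounds we know of are sublinear.

The closest randomized analysis is that of Paquette and Paquette [PP21]. They study a diffusion model of stochastic Nesterov momentum on large least squares problems, with two step sizes $\gamma_1,\gamma_2$. For normalized nonsingular data, their convergence criterion is $\gamma_1/(2\gamma_2)+\gamma_2/2<1$. For parameters inside this region, they obtain a linear rate comparable to that of the unaccelerated method. The standard steps of APPROX correspond to $\gamma_1=\gamma_2=1$, which lies exactly on the boundary. There the rate is decided by terms of relative size $1/n$, so we work with the discrete algorithm.

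### 1.2 Contributions

1. APPROX without restart converges linearly on every smooth strongly convex function, for every uniform sampling. With one coordinate per iteration, the time constant is at most $10n^2/\mu$. With halved steps it is at most $24n/\mu$, and no restart period can then be too long to match coordinate descent up to a constant.

2. On a quadratic whose Hessian $A$ is scaled to have unit diagonal, the standard steps give
$$n^2+2n\operatorname{tr}A^{-1}-2n\ \le\ \frac1{1-\rho}\ \le\ n^2+2n^2\max_i(A^{-1})_{ii}+\frac n\mu\qquad(n\ge3).$$
So APPROX is asymptotically slower than coordinate descent on every such quadratic, and the order $n^2/\mu$ is sharp.

3. The slowdown is not merely an effect of rare events. On an explicit family with bounded condition number, APPROX needs $\Omega(n^2)$ iterations with probability $0.99$ to reach and keep an accuracy that coordinate descent reaches in $O(n\log n)$.

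Section 2 sets up the method. Section 3 proves the general upper bounds and Section 4 treats quadratics. The two longer proofs are in the appendices.

## 2 Problem, assumptions and algorithms

### 2.1 Problem and assumptions

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$. Fix a positive vector $v$ and put $\|x\|_v^2=\sum_iv_i(x^i)^2$. Let $\hat S$ be a random subset of $\{1,\dots,n\}$ that contains each index with the same probability $p>0$. We write $h_{[S]}$ for the vector equal to $h$ on $S$ and to zero elsewhere.

**Assumption 1.** The function $f$ is $\mu$-strongly convex for $\|\cdot\|_v$, with $\mu>0$.

**Assumption 2.** For some $\sigma\in[0,1)$ and all $x,h$,
$$\mathbf E f(x+h_{[\hat S]})\le f(x)+p\Big(\langle\nabla f(x),h\rangle+\frac{1-\sigma}2\|h\|_v^2\Big).$$

For $\sigma=0$ this is the usual expected separable overapproximation [FR15]. If one coordinate is drawn, then $p=1/n$, and the standard choice of $v$ is the vector of coordinate Lipschitz constants. Replacing an admissible $v$ by $2v$ halves the steps, halves $\mu$, and allows $\sigma=1/2$. The two assumptions imply $\mu\le1$.

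After a translation and a diagonal scaling, we assume throughout that the minimizer is $0$, that $f(0)=0$, and that $v=(1,\dots,1)$.

### 2.2 APPROX and its properties

**Algorithm 1** (APPROX [FR15], smooth case). Set $\theta_0=p$ and $z_0=x_0$. For $k\ge0$, draw $S_k\sim\hat S$ independently, let $P_kh=h_{[S_k]}$, and set
$$\begin{aligned}
y_k&=(1-\theta_k)x_k+\theta_kz_k,& x_{k+1}&=y_k-P_k\nabla f(y_k),\\
z_{k+1}&=z_k-\frac p{\theta_k}P_k\nabla f(y_k),&\theta_{k+1}&=\frac{\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2}2 .
\end{aligned}$$

Let $t_k=1/\theta_k$ and $t_{-1}=\sqrt{1-p}/p$. Then $t_k^2-t_k=t_{k-1}^2$ for $k\ge0$, and hence
$$1/p+k/2\le t_k\le1/p+k.\tag{1}$$
We use the variables
$$X_k=t_{k-1}x_k,\quad Y_k=t_ky_k,\quad G_k=t_k\nabla f(y_k),\quad w_k=z_k/p,\quad\omega_k=\sqrt{1-\theta_k}.$$
The algorithm becomes
$$Y_k=\omega_kX_k+pw_k,\qquad X_{k+1}=Y_k-P_kG_k,\qquad w_{k+1}=w_k-P_kG_k,\tag{2}$$
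where $0\le1-\omega_k\le\theta_k\le p$. Define
$$F_k=t_{k-1}^2f(x_k),\qquad\mathcal E_k=F_k+\tfrac12\|w_k\|^2,\qquad\Delta(x)=\frac{1-p}{p^2}f(x)+\frac{\|x\|^2}{2p^2}.$$
We call $\mathcal E_k$ the energy. Note that $\mathcal E_0=\Delta(x_0)$.

Let $\mathbf E_k$ denote expectation given $S_0,\dots,S_{k-1}$. The next lemma is the standard one-step estimate of [FR15], with its remainder terms kept.

**Lemma 1.** Under Assumptions 1 and 2,
$$\mathbf E_k\mathcal E_{k+1}\le\mathcal E_k-\frac\mu2\big(\theta_k\|X_k\|^2+p^2\|w_k\|^2\big)-\frac{\sigma p}2\|G_k\|^2 .$$

*Proof.* We drop the index $k$. Assumption 2 and (2) give
$$\mathbf E_kF_{k+1}\le t^2f(y)-\frac{(1+\sigma)p}2\|G\|^2,\qquad\mathbf E_k\|w_{k+1}\|^2=\|w\|^2-2p\langle G,w\rangle+p\|G\|^2.\tag{3}$$
Let $D_f(u,y)=f(u)-f(y)-\langle\nabla f(y),u-y\rangle$. Since $pw=y+(t-1)(y-x)$, we obtain
$$\mathbf E_k\mathcal E_{k+1}\le\mathcal E_k-tD_f(0,y)-t(t-1)D_f(x,y)-\frac{\sigma p}2\|G\|^2.\tag{4}$$
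Every quadratic form $q$ satisfies
$$tq(y)+t(t-1)q(x-y)=(t-1)q(x)+q(z)=\theta q(X)+p^2q(w).\tag{5}$$
Apply this with $q=\frac\mu2\|\cdot\|^2$ and use strong convexity. ∎

### 2.3 Restarted APPROX

Given periods $K_0,K_1,\dots$, set $\bar x_0=x_0$, and let $\bar x_{r+1}$ be the iterate $x_{K_r}$ of Algorithm 1 started at $\bar x_r$. The following result is used only in Corollary 1.

**Proposition 1** ([FQ18, Theorem 1]). Under Assumptions 1 and 2, for all $K\ge1$,
$$\mathbf E\Delta(x_K)\le\frac{1+(1-p)\mu}{1+\mu p^2t_{K-1}^2/2}\,\Delta(x_0).$$

## 3 Linear convergence without restart

When $\sigma=0$, the only part of the energy that Lemma 1 dissipates at a fixed rate is $\|w_k\|^2$. We transfer this dissipation to $F_k$ with a cross term, a classical device for damped oscillators and in hypocoercivity [Vil09].

**Theorem 1.** Under Assumptions 1 and 2, let $\gamma=\mu p\max(p/10,\ \sigma/6)$. For all $k\ge1$,
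$$\mathbf Ef(x_k)\le\tfrac52\,\theta_{k-1}^2(1-\gamma)^k\Delta(x_0).$$

*Proof.* Let $C_k=\langle X_k,w_k\rangle$. Strong convexity gives $|C_k|\le\mathcal E_k/\sqrt\mu$. By (2), dropping the index $k$ on the right,
$$\mathbf E_kC_{k+1}-C_k=-(1-\omega)\langle X,w\rangle+p\big(\|w\|^2-\langle Y,G\rangle-\langle G,w\rangle+\|G\|^2\big).$$
The first term has absolute value at most $\theta\|X\|^2+\frac p4\|w\|^2$. Put $\Psi_k=C_k-\frac32\|w_k\|^2$. Using (3) and the inequalities
$$2\langle G,w\rangle-\tfrac12\|G\|^2\le2\|w\|^2,\qquad \langle G,w\rangle-\|G\|^2\le\tfrac14\|w\|^2,$$
we get
$$\mathbf E_k\Psi_{k+1}-\Psi_k\le\theta\|X\|^2+\tfrac{13}4p\|w\|^2-p\langle Y,G\rangle,\tag{6}$$
$$C_k-\mathbf E_kC_{k+1}\le\theta\|X\|^2-\tfrac12p\|w\|^2+p\langle Y,G\rangle.\tag{7}$$
Moreover, (3), convexity and $\|\nabla f(y)\|\ge\mu\|y\|$ imply
$$\mathbf E_kF_{k+1}\le\langle Y,G\rangle\le\|G\|^2/\mu.\tag{8}$$

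First take $V_k=\mathcal E_k+\frac{\mu p}8\Psi_k+\frac{\mu p^2}8F_k$. Then $\frac12\mathcal E_k\le V_k\le\frac54\mathcal E_k$. Lemma 1, (6) and (8) give
$$\mathbf E_kV_{k+1}\le V_k-\frac{\mu p^2}8F_k-\frac{3\mu p^2}{32}\|w_k\|^2\le V_k-\frac{\mu p^2}8\mathcal E_k\le\Big(1-\frac{\mu p^2}{10}\Big)V_k .$$

Next take $V_k'=\mathcal E_k-\frac{\sigma\mu}4C_k+\frac{\sigma\mu p}4F_k$. Then $\frac34\mathcal E_k\le V'_k\le\frac32\mathcal E_k$. Lemma 1, (7) and (8) give
$$\mathbf E_kV'_{k+1}\le V'_k-\frac{\sigma\mu p}4\mathcal E_k\le\Big(1-\frac{\sigma\mu p}6\Big)V'_k .$$
Therefore $\mathbf E\mathcal E_k\le\frac52(1-\gamma)^k\mathcal E_0$. We conclude with $f(x_k)\le\theta_{k-1}^2\mathcal E_k$. ∎

**Corollary 1.** If all restart periods are at least $4/p$, then
$$\mathbf E\Delta(\bar x_r)\le e^{-\gamma(K_0+\dots+K_{r-1})}\Delta(x_0).$$

*Proof.* It suffices to treat one period $K$. Since $\Delta\le2f/(\mu p^2)$, Theorem 1 and (1) give
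$$\mathbf E\Delta(x_K)\le\frac{20}{\mu p^2K^2}e^{-\gamma K}\Delta(x_0).$$
This settles the case $\mu p^2K^2\ge20$.

Otherwise $\mu pK/4\le\sqrt5/2$. By (1) and $pK\ge4$, we have $p^2t_{K-1}^2/2\ge(pK+1)^2/8\ge1+pK/2$. The factor in Proposition 1 is therefore at most $(1+\mu pK/4)^{-1}$. This is at most $e^{-\mu pK/6}\le e^{-\gamma K}$, because $\ln(1+s)\ge2s/3$ on $[0,\sqrt5/2]$. ∎

**Remark 1.** For $p=1$ and $v=(L,\dots,L)$, Algorithm 1 is Nesterov's method with step $1/L$. Theorem 1 gives the rate $1-1/(10\kappa)$, where $\kappa$ is the condition number. The rate proved for this step in [BCL23, Theorem 1(b)] is $1-\Theta(\kappa^{-2})$.

**Remark 2.** Theorem 1 does not extend to the proximal version of APPROX. Take the objective $\frac12\|x\|^2+\|x\|_1$, with $n\ge2$, $x_0=(1,\dots,1)$ and one coordinate per iteration. The proximal step sets $z^i$ to zero when $i$ is first drawn, and it stays zero. If this happens at a time $l\ge1$, then $x^i_k=(1-n\theta_l)\,t_l^2/t_{k-1}^2$ for all $k>l$. The error is thus of exact order $k^{-2}$.

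## 4 The cost of not restarting on quadratic functions

In this section we consider the standard serial method.

**Assumption 3.** We have $n\ge3$, one uniformly random coordinate $i_k$ is updated per iteration, and $f(x)=\frac12x^\top Ax$ with $A$ positive definite and $A_{ii}=1$ for all $i$.

The condition $A_{ii}=1$ says that, before scaling, $v$ is the diagonal of the Hessian. Let $\mu\le1$ and $L\le n$ be the extreme eigenvalues of $A$. Now $p=1/n$, $G_k=AY_k$ and $F_k=f(X_k)$.

### 4.1 A lower bound at every iteration

The coordinate step lowers $f(Y_k)$ by $\frac12(G_k^{i_k})^2$. The quadratic term in the update of $\frac12\|w_k\|^2$ gives back exactly the same amount, so
$$\mathcal E_{k+1}=f(Y_k)+\tfrac12\|w_k\|^2-G_k^{i_k}w_k^{i_k}.\tag{9}$$
This cancellation causes the slowdown. Inequality (4) is now an equality with $\sigma=0$, and (5) gives
$$\mathbf E_k\mathcal E_{k+1}=\mathcal E_k-\theta_kf(X_k)-p^2f(w_k)\ \ge\ \big(1-\max(\theta_k,Lp^2)\big)\mathcal E_k.\tag{10}$$
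The next lemma shows that the remaining energy is visible in the objective.

**Lemma 2.** Under Assumption 3, $\mathbf E_kf(X_{k+2})\ge\mu^3p^3\mathcal E_k/20$.

*Proof.* Write $Y_{k+1}=u-(\omega_{k+1}+p)P_kG_k$, where $u=\omega_{k+1}Y_k+pw_k$. Let $H=\mathbf E_k\|Y_{k+1}\|^2/(1-p)$. The vector $Y_{k+1}$ agrees with $u$ outside the coordinate $i_k$, so $H\ge\|u\|^2$. Its variance is at least $p(1-p)\|G_k\|^2$, so $H\ge p\mu^2\|Y_k\|^2$.

With $h^2=H/(p\mu^2)$ we deduce $\|Y_k\|\le h$, $p\|w_k\|\le2h$ and $\omega_k\|X_k\|\le3h$. Since $\omega_k^2\ge2/3$ and $L\le n^2/3$, this gives $\mathcal E_k\le\frac{17}4H/(p^3\mu^2)$.

Finally, $X_{k+2}$ agrees with $Y_{k+1}$ outside the coordinate $i_{k+1}$. Hence $\mathbf E_kf(X_{k+2})\ge\frac\mu2(1-p)^2H\ge\frac29\mu H$. ∎

**Proposition 2.** Under Assumption 3, for every $x_0$ and every $k\ge2$,
$$\mathbf Ef(x_k)\ge\frac{\mu^3n}{45(n+k)^4}\Big(1-\frac L{n^2}\Big)^kf(x_0).$$

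*Proof.* We have $1-\theta_l=t_{l-1}^2/t_l^2$ and $\mathcal E_0\ge t_{-1}^2f(x_0)$. Thus (10) gives
$$\mathbf E\mathcal E_{k-2}\ge(1-Lp^2)^k\,t_{-1}^4f(x_0)/t_{k-3}^2.$$
Apply Lemma 2, divide by $t_{k-1}^2$, and use (1) and $t_{-1}^2\ge2n^2/3$. ∎

Proposition 2 applies to each period of restarted APPROX. With a constant period $K\ge n$, the average decrease of $\ln\mathbf Ef$ per iteration is therefore
$$O\Big(\frac L{n^2}+\frac{\ln(K/\mu)}K\Big).$$
This is $o(\mu/n)$ when $L/\mu=o(n)$ and $K\gg(n/\mu)\ln(n/\mu)$. So long periods do lose to coordinate descent, as the bound of [FQ18] suggests.

### 4.2 The asymptotic rate

**Theorem 2.** Under Assumption 3, there is a number $\rho=\rho(A)$ such that
$$\lim_{k\to\infty}\big(\mathbf Ef(x_k)\big)^{1/k}=\rho$$
for all $x_0$ outside a proper subspace. If $A$ is irreducible, this holds for all $x_0\ne0$. Moreover,
$$n^2+2n\operatorname{tr}A^{-1}-2n\ \le\ \frac1{1-\rho}\ \le\ n^2+2n^2\max_i(A^{-1})_{ii}+\frac n\mu.\tag{11}$$

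The proof is in Appendix A. It identifies $\rho$ with the spectral radius of a second-moment map and reduces the eigenvalue problem to a symmetric one of size $n$.

Since $1/\mu\le\operatorname{tr}A^{-1}$, the two sides of (11) have the same order whenever the largest diagonal entry of $A^{-1}$ is comparable to their average. If these entries are equal, as for circulant matrices, the time constant is $n^2+2n\operatorname{tr}A^{-1}$ up to an error in $[-2n,n/\mu]$.

**Corollary 2.** Under Assumption 3, the time constant of APPROX is at least $2\mu\operatorname{tr}A^{-1}>2$ times that of coordinate descent. For $n\ge3$ and $0<\mu\le1$, the worst time constant of serial APPROX under Assumptions 1 and 2 lies between $2n(n-1)/\mu$ and $10n^2/\mu$.

*Proof.* Coordinate descent satisfies $\mathbf Ef(x_k)\le(1-\mu/n)^kf(x_0)$ [Nes12], so the first claim follows from (11). For the second, use Theorem 1 and apply (11) to $A=\mu I+(1-\mu)\mathbf 1\mathbf 1^\top$. This matrix, used in [SY16] for cyclic coordinate descent, has $\operatorname{tr}A^{-1}\ge(n-1)/\mu$. ∎

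**Remark 3.** For the Dirichlet Laplacian on a three-dimensional cubic grid with $n$ nodes, $\mu$ is of order $n^{-2/3}$. The diagonal of $A^{-1}$ is bounded, because the simple random walk on $\mathbb Z^3$ is transient. The time constant is thus $O(n^{4/3})$ with a well-chosen restart, $O(n^{5/3})$ without acceleration, and $\Theta(n^2)$ with acceleration but no restart.

### 4.3 Slow convergence with high probability

A lower bound on an expectation could be caused by a few bad runs. The following theorem, proved in Appendix B, excludes this for an explicit family.

**Theorem 3.** There are absolute constants $\mu,c,C>0$ with the following property. For every $n=4^s\ge64$, there is a matrix $A$ satisfying Assumption 3, with spectrum in $[\mu,8]$, such that for $x_0=(1,\dots,1)$ and every $1\le K\le n^2/16$,
$$\mathbf P\Big(\max_{k\le l\le k+2}f(x_l)\ge\frac{c\,n^2}{(n+k)^4}f(x_0)\ \text{ for all }k<K\Big)\ge1-\frac{CK}{n^2}.$$

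For large $n$, with probability $0.99$, APPROX thus needs $\Omega(n^2)$ iterations before three consecutive iterates have relative error $n^{-7}$. By Markov's inequality, $O(n\log n)$ iterations suffice with the same probability for coordinate descent, and for APPROX with halved steps.

Table 1 collects the results.

| Method | Worst-case time constant | Source |
|---|---|---|
| Coordinate descent | at most $n/\mu$ | [Nes12] |
| APPROX, period tuned to $\mu$ | $O(n/\sqrt\mu)$ | [FQ18] |
| APPROX, no restart | $\Theta(n^2/\mu)$ | Corollary 2 |
| APPROX, halved steps, no restart | at most $24n/\mu$ | Theorem 1 |
| APPROX, halved steps, any periods $\ge4n$ | $O(n/\mu)$ | Corollary 1 |

*Table 1. One coordinate per iteration. In all rows, $\mu$ refers to the norm given by the coordinate Lipschitz constants.*

## A Proof of Theorem 2

Reducing mean-square behaviour to a feedback loop for the noise variances is a standard idea in stochastic control [LS02]. It also underlies the Volterra equation of [PP21]. Here the reduction is exact and finite-dimensional.

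*Step 1: the limit exists.*

Let $M_i$ be the linear map (2) with $\omega_k$ replaced by $1$ and $i_k=i$. In the coordinates $(r,w)$, where $r=X-(1-p)w$, it reads
$$M_i(r,w)=J(r,\,w-g^ie_i),\qquad g=A(r+w),\qquad J(r,w)=(r+pw,\,w).$$
Put $Bh=(ph,h)$, so that $M_i(r,w)=J(r,w)-g^iBe_i$. Let $\rho$ be the spectral radius of
$$T(S)=p\sum_iM_iSM_i^\top$$
on symmetric matrices. The second moments of $(X_k,w_k)$ evolve by linear maps that converge to $T$. Hence $\limsup(\mathbf Ef(x_k))^{1/k}\le\rho$.

A linear map that preserves a closed, convex, pointed cone with nonempty interior has an eigenvector in that cone for its spectral radius [BP94, Chapter 1]. Applied to the adjoint of $T$, this gives a nonzero positive semidefinite quadratic form $V$ with $p\sum_iV\circ M_i=\rho V$. Its kernel $\mathcal W$ is invariant under every $M_i$. To identify this kernel, define
$$\mathcal U=\{h:Bh\in\mathcal W\},\quad\mathcal G=\{A(r+w):(r,w)\in\mathcal W\},\quad\mathcal I=\{i:e_i\in\mathcal U\}.$$
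Then $A\mathcal U\subset\mathcal G$. Subtracting $M_i$ from $M_j$ shows that $g^ie_i-g^je_j\in\mathcal U$ for all $g\in\mathcal G$.

We claim that every $g\in\mathcal G$ is supported in $\mathcal I$. This is clear if some $g^j$ vanishes. Otherwise $\dim\mathcal G\ge\dim\mathcal U\ge n-1\ge2$. Then $\mathcal G$ contains a nonzero vector with a zero coordinate, so $\mathcal I$ is nonempty. Choosing $j\in\mathcal I$ proves the claim.

It follows that $A\mathbb R^{\mathcal I}=\mathbb R^{\mathcal I}$ and $J\mathcal W\subset\mathcal W$. For $(r,w)\in\mathcal W$, both $r+w$ and $r+(1+p)w$ therefore lie in $\mathbb R^{\mathcal I}$. Conversely, $Be_i$ and $JBe_i$ lie in $\mathcal W$ for $i\in\mathcal I$. Thus $\mathcal W=\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}$. The set $\mathcal I$ is proper because $V\neq0$, and it is empty if $A$ is irreducible.

The invertible maps $(X,w)\mapsto(\omega_kX,w)$ preserve $\mathcal W$ and tend to the identity. They therefore change $V$ by a positive factor which is $1+o(1)$, uniformly. If $x_0\notin\mathbb R^{\mathcal I}$, we get $(\mathbf EV(X_k,w_k))^{1/k}\to\rho$. Since $V$ is bounded by a multiple of the energy, Lemma 2 gives $\liminf(\mathbf Ef(x_k))^{1/k}\ge\rho$.

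*Step 2: reduction to diagonal matrices.*

Let $0\le\delta\le p\mu/2$, and put
$$\bar\rho=1-\delta,\qquad\eta=\delta/p,\qquad\varepsilon=\eta/\bar\rho<1.$$
Let $\Gamma(S)=A(S_{rr}+S_{rw}+S_{wr}+S_{ww})A$. The update of $w$ contributes the quadratic term $p\operatorname{Diag}\Gamma(S)$ to $S_{ww}$, where $\operatorname{Diag}$ keeps the diagonal in the canonical basis. Given a diagonal matrix $D$, we replace this term by $pD$ and solve the resulting eigenvalue equation. In other words, we look for $S$ with
$$T(S)=\bar\rho S+pB\big(\operatorname{Diag}\Gamma(S)-D\big)B^\top.\tag{12}$$

Use an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_a$. Let $R,U,U',W$ be the $(a,b)$ entries of $S_{rr},S_{rw},S_{wr},S_{ww}$ in this basis, and put $\alpha=p\lambda_a$ and $\beta=p\lambda_b$. The modified update of $w$ turns these entries into
$$R,\quad U-\beta(R+U),\quad U'-\alpha(R+U'),\quad W-\alpha(U+W)-\beta(U'+W)+pD_{ab}.$$
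They must equal the entries of $\bar\rho J^{-1}SJ^{-\top}$, which are $\bar\rho$ times
$$R-p(U+U')+p^2W,\quad U-pW,\quad U'-pW,\quad W.$$
With $c=\alpha+\beta-\delta$, the equations are
$$\begin{aligned}
U+U'&=pW-\varepsilon R,&(\beta-\delta)U&=\bar\rho pW-\beta R,\\
cW+\alpha U+\beta U'&=pD_{ab},&(\alpha-\delta)U'&=\bar\rho pW-\alpha R .
\end{aligned}$$
Put $m=\frac1{\alpha-\delta}+\frac1{\beta-\delta}$. Eliminating $U$ and $U'$ leaves
$$(2+\delta m-\varepsilon)R=p(\bar\rho m-1)W,\qquad\big(c+\bar\rho p(cm-2)\big)W-\alpha\beta mR=pD_{ab}.$$
We have $(cm-2)(2+\delta m)-\alpha\beta m^2=\frac{(\alpha-\beta)^2}{(\alpha-\delta)(\beta-\delta)}$, so the determinant of this system is
$$N=2(\alpha+\beta)-\varepsilon c+p\alpha\beta m+\frac{\bar\rho p(\alpha-\beta)^2}{(\alpha-\delta)(\beta-\delta)}>0 .$$
Hence (12) has a unique solution, which is symmetric. It satisfies
$$W=\frac{p(2+\delta m-\varepsilon)}ND_{ab},\qquad R=\frac{p^2(\bar\rho m-1)}ND_{ab}.\tag{13}$$
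Since $R+U+U'+W=(1-\varepsilon)R+(1+p)W$, we obtain
$$\Gamma(S)_{ab}=\kappa_{ab}D_{ab},\qquad\kappa_{ab}=\frac{\alpha\beta\,(pm+2+p-\varepsilon)}{pN}.\tag{14}$$
For $a=b$, substitution gives $\kappa_{aa}=\lambda_a/2+\varphi(\lambda_a)$, where
$$\varphi(\lambda)=\frac{2-\delta-\varepsilon\eta(1-\xi)/2}{(1-\xi)(4-2\varepsilon+\varepsilon\xi)+2p},\qquad\xi=\frac\eta\lambda\le\frac12.\tag{15}$$
Both values of $\delta$ chosen below satisfy $1/\delta\ge2n\operatorname{tr}A^{-1}\ge2n/\mu$, as required.

*Step 3: the upper bound in (11).*

Let $\nu=\max_i(A^{-1})_{ii}$. Take $1/\delta=n^2(1+2\nu)+n/\mu$ and $D=I$.

The solution $S$ is a direct sum of blocks $\begin{pmatrix}R&U\\U&W\end{pmatrix}$ with $W>0$. Since $\alpha\le1$, we have $\bar\rho m\ge2$. Then (13) gives $R\ge p\bar\rho W/2$ and $\varepsilon R\le W$. It follows that
$$U^2=\tfrac14(pW-\varepsilon R)^2\le\tfrac14\max(p^2W^2,\varepsilon^2R^2)<RW,$$
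so $S$ is positive definite.

Put $\eta'=\eta/(1-\eta/\mu)=p/(1+2\nu)$. Then $\varepsilon\le\eta'$, and $1/(1-\xi)\le1+\eta'/\lambda$ for $\lambda\ge\mu$. The denominator in (15) is at least $2(1-\xi)(2+p-\varepsilon)$. Therefore
$$\varphi(A)_{ii}\le\frac{1+\eta'\nu}{2+p-\eta'}=\frac12 .$$
As $A_{ii}=1$, the diagonal entries of $\Gamma(S)=A/2+\varphi(A)$ are at most $1$. By (12), $T(S)\preceq\bar\rho S$. Pairing with the form $V$ of Step 1 gives $\rho\le1-\delta$.

*Step 4: the lower bound in (11).*

Consider the map $\mathcal M_\delta:D\mapsto\operatorname{Diag}\Gamma(S)$ on diagonal matrices. By (14), it is self-adjoint, with quadratic form $\sum_{a,b}\kappa_{ab}D_{ab}^2$, and it is continuous in $\delta$. If it has the eigenvalue $1$, then (12) shows that $1-\delta$ is an eigenvalue of $T$.

For $\delta=0$ we have $N\ge(2+p)(\alpha+\beta)$, so
$$\kappa_{ab}\le\frac1{2+p}+\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}\le\frac1{2+p}+\frac{\lambda_a+\lambda_b}4 .$$
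Since $\operatorname{tr}(AD^2)=\operatorname{tr}D^2$, the largest eigenvalue of $\mathcal M_0$ is at most $\frac1{2+p}+\frac12<1$.

Now let $\bar\nu=\frac1n\operatorname{tr}A^{-1}\ge1$, and take $\delta=\delta_1$, where $1/\delta_1=n^2(1+2\bar\nu)-2n$. Then
$$\eta=\frac p{1+2\bar\nu-2p},\qquad\varepsilon=\frac p{1+2\bar\nu-2p-p^2}.$$
The denominator in (15) is at most $4+2p-2\varepsilon-(4-3\varepsilon)\xi$. Jensen's inequality gives
$$\frac1n\sum_a\varphi(\lambda_a)\ge\frac{2-\delta-\varepsilon\eta/2}{4+2p-2\varepsilon-(4-3\varepsilon)\eta\bar\nu}.\tag{16}$$
Since $p\le1/3$, we have $\varepsilon(1+3\bar\nu)\le2p$. Together with $\varepsilon\ge\eta$, this yields
$$2\varepsilon+4\eta\bar\nu-2\delta-\varepsilon\eta(1+3\bar\nu)\ge\eta(2+4\bar\nu-4p)=2p,$$
which says that the right side of (16) is at least $1/2$. Thus $\sum_a\kappa_{aa}\ge n$. Testing with $D=I$ shows that the largest eigenvalue of $\mathcal M_{\delta_1}$ is at least $1$.

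By continuity, $\mathcal M_\delta$ has the eigenvalue $1$ for some $\delta\in(0,\delta_1]$. Hence $\rho\ge1-\delta_1$. ∎

## B Proof of Theorem 3

We build a matrix for which the energy stays spread over all coordinates. The random term in (9) is then small.

*Step 1: the matrix.*

Let $q=\sqrt n$ and index the coordinates by $\mathbb F_q^2$. The characters $\chi_u(i)=(-1)^{\operatorname{Tr}(u\cdot i)}$, for $u\in\mathbb F_q^2$, form an orthogonal basis. The plane $\mathbb F_q^2$ is the disjoint union of one line through the origin and $q$ lines with the origin removed. Split it into eight classes, each made of $q/8$ punctured lines and $q/8$ points of the first line. Each class has $n/8$ elements. Let $\Pi_1,\dots,\Pi_8$ be the orthogonal projections onto the spans of the corresponding characters.

For $i\ne j$, the sum of $\chi_u(i-j)$ over a punctured line is $-1$, except for at most one line, where it is $q-1$. Hence
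$$(\Pi_a)_{ii}=1/8,\qquad|(\Pi_a)_{ij}|\le2/\sqrt n\quad(i\ne j).\tag{17}$$
Set $\lambda_a=a\mu$ for $a\le7$ and $\lambda_8=8-28\mu$, where $\mu$ is a small constant fixed in Step 2. The matrix $A=\sum_a\lambda_a\Pi_a$ has unit diagonal.

*Step 2: a quadratic form on $\mathbb R^{16}$.*

Let $H$ be the block diagonal matrix with blocks $\begin{pmatrix}-\lambda_a&1\\-\lambda_a&0\end{pmatrix}$. Its eigenvalues have negative real parts. For $u=(u_{a,1},u_{a,2})_{a\le8}$, let $\ell(u)=\sum_a\lambda_au_{a,1}$. For $\epsilon>0$, define
$$Q(u)=\int_0^\infty\big(\ell(e^{tH}u)^2+\epsilon\|e^{tH}u\|^2\big)\,dt .$$
Its matrix satisfies $QH+H^\top Q=-\ell\ell^\top-\epsilon I$. Multiplying by $Q^{-1}$ and taking traces gives $\ell^\top Q^{-1}\ell\le-2\operatorname{tr}H=16$. Thus
$$2\langle u,Hu\rangle_Q=-\ell(u)^2-\epsilon\|u\|^2,\qquad\ell(u)^2\le16\,Q(u).\tag{18}$$

We now estimate $Q(b)$ for $b=(\frac18,\dots,\frac18)$. Let $(\xi,\zeta)$ solve $\dot\xi=\zeta-\lambda\xi$, $\dot\zeta=-\lambda\xi$ from $(1,1)$, and let $(\xi',\zeta')$ be the solution for $\lambda'$. Write $[\,\cdot\,]$ for the integral over $[0,\infty)$. Integrating the derivatives of the four products gives
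$$\begin{aligned}
(\lambda+\lambda')[\xi\xi']-[\xi\zeta']-[\zeta\xi']&=1,&\lambda[\xi\zeta']+\lambda'[\xi\xi']-[\zeta\zeta']&=1,\\
\lambda[\xi\zeta']+\lambda'[\zeta\xi']&=1,&\lambda'[\zeta\xi']+\lambda[\xi\xi']-[\zeta\zeta']&=1 .
\end{aligned}$$
Solving this system,
$$\lambda\lambda'[\xi\xi']=\frac{\lambda\lambda'(\lambda+\lambda'+2\lambda\lambda')}{2\lambda\lambda'(\lambda+\lambda')+(\lambda-\lambda')^2}.$$
This equals $(1+\lambda)/2$ when $\lambda=\lambda'$, and it is $O(\mu)$ for any two distinct eigenvalues of $A$. Consequently $\int_0^\infty\ell(e^{tH}b)^2dt=\frac18+O(\mu)$. We fix $\mu$, and then $\epsilon$, so small that $Q(b)\le2/15$. Then
$$8Q(b)+48Q(b)^2<2.\tag{19}$$
These choices do not depend on $n$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

*Step 3: a fourth-moment inequality.*

For each coordinate $i$, define
$$u_i=\big((\Pi_aX_k)^i,(\Pi_aw_k)^i\big)_{a\le8}\in\mathbb R^{16},\qquad\Phi_k=\sum_iQ(u_i)^2 .$$
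Both $\sum_i\|u_i\|^2$ and $\|G_k\|^2$ are at most $C\mathcal E_k$. Also $G_k^i=\ell(u_i)+O(p\|u_i\|)$.

If $i_k=j$, then by (2) the increment of $u_i$ is $h_i=d_i-G_k^jb_{ij}$, where $b_{ij}=((\Pi_a)_{ij},(\Pi_a)_{ij})_{a\le8}$. The vector $d_i$ does not depend on $j$, and $\|d_i\|\le Cp\|u_i\|$. By (17), $b_{ii}=b$ and $\|b_{ij}\|^2\le Cp$ for $j\ne i$. The entries of $\sum_jG_k^jb_{ij}$ are $\lambda_a(\Pi_aY_k)^i$. These facts give
$$\begin{aligned}
\mathbf E_kh_i&=pHu_i+O\big((\theta_k+p^2)\|u_i\|\big),\\
\mathbf E_kQ(h_i)&\le pQ(b)\ell(u_i)^2+Cp^2\mathcal E_k,\\
\mathbf E_kQ(h_i)^2&\le pQ(b)^2\ell(u_i)^4+Cp^2\|u_i\|^4+Cp^3\mathcal E_k^2 .
\end{aligned}$$
By expansion and the Cauchy–Schwarz inequality,
$$Q(u+h)^2\le Q(u)^2+4Q(u)\langle u,h\rangle_Q+8Q(u)Q(h)+3Q(h)^2 .$$
Apply this to $u_i,h_i$ and take expectations. By (18) and (19), the terms containing $\ell(u_i)$ add up to at most
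$$pQ(u_i)\ell(u_i)^2\big(-2+8Q(b)+48Q(b)^2\big)\le0.$$
We keep the term $-2p\epsilon Q(u_i)\|u_i\|^2$ and sum over $i$ to obtain
$$\mathbf E_k\Phi_{k+1}\le(1-cp+C\theta_k)\Phi_k+Cp^2\mathcal E_k^2.\tag{20}$$
By (9), the conditional variance of the energy satisfies
$$\operatorname{Var}_k\mathcal E_{k+1}\le p\sum_j(G_k^jw_k^j)^2\le Cp\,\Phi_k.\tag{21}$$
Since $x_0=\chi_0$, all the $u_i$ are equal at time $0$. Hence $\Phi_0\le Cp\,\mathcal E_0^2$.

*Step 4: concentration.*

Set $\Lambda_0=\mathcal E_0$ and $\Lambda_{k+1}=\Lambda_k\,\mathbf E_k[\mathcal E_{k+1}]/\mathcal E_k$, reading the ratio as $1$ if $\mathcal E_k=0$. Then $Z_k=\mathcal E_k/\Lambda_k$ is a martingale with $Z_0=1$. For $k\le n^2/16$, (1) gives $\theta_k\ge8p^2$. By (10),
$$1-\theta_k\le\Lambda_{k+1}/\Lambda_k\le1.\tag{22}$$
Let $\phi_k=\mathbf E[\Phi_k/\Lambda_k^2]$ and $m_k=\mathbf EZ_k^2$. The sequence $m_k$ is nondecreasing, and (20)–(22) give
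$$\phi_{k+1}\le(1-cp+C\theta_k)\phi_k+Cp^2m_k,\qquad m_{k+1}\le m_k+Cp\,\phi_k .$$
Because $\theta_j\le\min(p,2/j)$, the sum $\sum_j(C\theta_j-cp/2)_+$ is bounded by an absolute constant. So the product of the factors $1-cp+C\theta_j$ over any $l$ consecutive indices is at most $Ce^{-cpl/2}$. It follows that $\phi_k\le Cp\,m_k$, and then $m_{k+1}\le(1+Cp^2)m_k$. Kolmogorov's maximal inequality yields
$$\mathbf P\Big(\min_{k\le K}Z_k<\tfrac12\Big)\le4(m_K-1)\le CK/n^2 .$$
Outside this event, (22) and (1) give $\mathcal E_k\ge c\,n^4f(x_0)/(n+k)^2$ for all $k\le K$.

It remains to pass from the energy to the objective. Since $pw_k=Y_k-\omega_kX_k$, we have
$$\max(\|X_k\|^2,\|Y_k\|^2)\ge cp^2\mathcal E_k.$$
Call $k$ exceptional if $i_k$ is the first index maximizing $|Y_k^i|$. This has conditional probability $p$. If $k$ is not exceptional, then $\|X_{k+1}\|^2\ge\frac12\|Y_k\|^2$.

The probability that two consecutive times in $\{0,\dots,K\}$ are exceptional is at most $K/n^2$. Outside both bad events, for every $k<K$,
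$$\max_{k\le l\le k+2}\|X_l\|^2\ge\frac{c\,n^2f(x_0)}{(n+k)^2}.$$
We conclude with $f(x_l)\ge\mu\|X_l\|^2/(2t_{l-1}^2)$ and (1). ∎
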